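# The exact uniform error of particle-kernel estimators of the filter density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filtering density of a state-space model is commonly estimated by placing a kernel of bandwidth $1/k$ on each of the $N$ samples produced by a particle filter. Crisan and Míguez proved that, in dimension $d$, the error of this estimator is almost surely $O(k^{-1+\varepsilon})$, uniformly on slowly growing cubes, when $N\ge k^{4d+2}$. Under weaker assumptions, we prove that the error is almost surely $O(1/k)$, uniformly on the whole state space, if and only if $N$ is at least of order $k^{d+2}\log k$. Uniform consistency holds if and only if $N/(k^d\log k)\to\infty$. Throughout the latter regime we find the exact first-order size of the stochastic error, for the density and its derivatives, with no assumption on the transition kernels. For the usual models with additive noise, the limiting constant has a closed form and is strictly larger than for independent samples. We deduce minimax rates in $N$, error bounds for maximum a posteriori estimates, and asymptotic confidence bands.

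## 1. Introduction

### 1.1. Background

Let $\{X_t\}$ be a hidden Markov chain in $\mathbb R^d$, and let $\pi_t$ be the law of $X_t$ given the observations up to time $t$. The bootstrap filter [13] approximates $\pi_t$ by the empirical measure of $N$ particles. Smoothing this measure with a kernel of bandwidth $1/k$ gives an estimator $p_t^k$ of the density $p_t$ of $\pi_t$.

For independent samples, the uniform error of a kernel estimator is known up to a factor $1+o(1)$, by the laws of the logarithm of Stute [19] and Giné and Guillou [12]. Particles are not independent: they share ancestors, and many of them coincide after resampling. A separate theory is therefore needed.

Le Gland and Oudjane [16] and Künsch [15] studied smooth particle approximations in total variation. Coufal [2] bounded the mean integrated square error of $p_t^k$ for Sobolev densities. For the uniform error, the reference result is Theorem 4.2 of Crisan and Míguez [3]. It states that, if $N\ge k^{4d+2}$, then

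$$\sup_{x\in\mathcal K_k}|p_t^k(x)-p_t(x)|\le \frac{U^\varepsilon}{k^{1-\varepsilon}},\qquad 0<\varepsilon<1. \tag{1.1}$$

Here $U^\varepsilon$ is almost surely (a.s.) finite and the $\mathcal K_k$ are slowly growing cubes.

Suprema of particle errors over classes of functions are also treated in [7, 8] and, for the Kolmogorov distance, in [6]. However, a bound of order $N^{-1/2}$ for a uniformly bounded class gives a stochastic error of order $k^dN^{-1/2}$ for $p_t^k$. The true order turns out to be $(k^d\log k/N)^{1/2}$. We know of no earlier exact constant or matching lower bound for this estimator.

### 1.2. Contributions

Our basic assumptions on the model are that the likelihoods are positive and bounded and that $p_t$ is bounded. The transition kernels are arbitrary, and no tail condition is imposed. All suprema are taken over $\mathbb R^d$.

We first prove a non-asymptotic exponential bound of the correct order for the stochastic error of $p_t^k$ and its derivatives (Theorem 4.1).

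The main result, Theorem 4.2, identifies this error up to a factor $1+o(1)$ for every such model. Suppose, for example, that the last transition adds atomless noise. Let $\tilde p_t^k$ be the convolution of $p_t$ with the rescaled kernel $\phi$, and let $G_t$ be the normalized likelihood. If $N/(k^d\log k)\to\infty$, then

$$\sqrt{\frac{N}{2d\,k^d\log k}}\;\|p_t^k-\tilde p_t^k\|_\infty\longrightarrow\|\phi\|_2\,\operatorname*{ess\,sup}_{x}\sqrt{p_t(x)\,(1+G_t(x))}$$

in probability. We also determine the a.s. lower limit and, for independent runs of the filter, all a.s. limit points. For general transitions, earlier resampling steps can contribute to the constant, and the theorem accounts for them.

Together with a lower bound for small $N$ (Theorem 4.3), these results give the sharp form of (1.1). Under the hypotheses of [3] on the model and the kernel, and for every $0\le\varepsilon<1$, the bound holds on all of $\mathbb R^d$ if and only if

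$$\liminf_{k\to\infty}\frac{N(k)}{k^{d+2-2\varepsilon}\log k}>0 .$$

In the plane, order $k^4\log k$ particles thus give a stronger conclusion than the one obtained in [3] from $k^{10}$.

The proofs enclose the particle system between two Poisson branching populations. Poissonization is a classical device in density estimation [17]. Poisson resampling appears in [1], and a coupling of a branching filter with independent families is used in [14]. Our upper bounds use chaining in the manner of Garsia, Rodemich and Rumsey [11]. For the lower bounds, errors at distant points need not be independent, and we decouple them with Finner's inequality [10].

### 1.3. Organization of the paper

Section 2 describes the filter and its comparison with a branching process. Section 3 introduces the estimators and the deterministic quantities that govern their error. The convergence theorems are in Section 4, two applications are in Section 5, and Section 6 concludes. The longer auxiliary proofs are in the appendices.

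## 2. Particle filtering

### 2.1. Notation

- For a finite measure $\mu$, we write $(f,\mu)=\int f\,\mathrm d\mu$ and $|\mu|=(1,\mu)$. Lebesgue measure is $\mathcal L$.
- For a Markov kernel $\tau$, we write $\tau(f)(x)=\int f(y)\,\tau(\mathrm dy|x)$.
- For vectors, $\|x\|=\max_i|x_i|$. For functions, $\|f\|_\infty$ is the supremum norm, while $\|f\|_1$ and $\|f\|_2$ refer to $\mathcal L$.
- The letters $C$ and $c$ denote positive constants that depend only on the model, on $t$ and on the kernel. They may change from line to line.

### 2.2. Filtering in state-space Markov models

The state has initial law $\pi_0$ and transition kernels $\tau_s$. The time $t\ge1$ and the observations up to time $t$ are fixed, and $g_s(x)$ is the likelihood of the $s$th observation. The predictive and filtering measures satisfy

$$\xi_s=\tau_s\pi_{s-1},\qquad \pi_s(\mathrm dx)=G_s(x)\,\xi_s(\mathrm dx),\qquad G_s=\frac{g_s}{(g_s,\xi_s)} .$$

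**A.1.** *The functions $g_1,\dots,g_t$ are positive and bounded, and $\pi_t$ has a bounded density $p_t$.*

Put $\Gamma=\max_{s\le t}\|G_s\|_\infty$. For bounded $f$, define $Q_tf=f$ and $Q_{s-1}f=\tau_s(G_sQ_sf)$, so that $(Q_sf,\pi_s)=(f,\pi_t)$. Let

$$V(f)=(f^2,\pi_t)+\sum_{s=1}^t\bigl(G_s(Q_sf)^2,\pi_s\bigr). \tag{2.1}$$

For centred $f$, this is the familiar asymptotic variance of the bootstrap filter [5].

### 2.3. Particle filters

The bootstrap filter starts from $N$ independent draws $x_0^{(i)}$ from $\pi_0$. At each time $s\ge1$ it performs two steps.

1. Draw $\bar x_s^{(i)}$ from $\tau_s(\cdot|x_{s-1}^{(i)})$, independently for $i=1,\dots,N$.
2. Draw $x_s^{(1)},\dots,x_s^{(N)}$ independently from among the $\bar x_s^{(j)}$, with probabilities proportional to $g_s(\bar x_s^{(j)})$.

The empirical measures after steps 1 and 2 are $\xi_s^N$ and $\pi_s^N$.

### 2.4. Comparison with a Poisson branching process

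Consider a random forest with generations $0,\dots,t$, in which every individual has a position and a positive *mark*.

- The marks of the roots form a Poisson process of rate $N$ on $(0,\infty)$. Their positions are independent with law $\pi_0$.
- Each individual of generation $s-1$, at position $x$, independently draws one point $\bar x$ from $\tau_s(\cdot|x)$. All its children are placed at $\bar x$, and their marks form a Poisson process of rate $G_s(\bar x)$ on $(0,\infty)$.

For a tree and $0\le b\le2$, let $Z_b$ be the counting measure of the positions of those individuals of generation $t$ whose whole ancestral line, including the root and the individual itself, has marks at most $b$. Let $\Pi_b$ be the sum of $Z_b$ over all trees.

By the marking theorem, the trees with root mark at most 2 form a Poisson process with intensity $N\nu$. The measure $\nu$ has mass 2 and does not depend on $N$.

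**Proposition 2.1.** *Assume A.1 and let $f$ be bounded.*

(a) *We have $\int(f,Z_b)\,\mathrm d\nu=b^{t+1}(f,\pi_t)$ and $\int(f,Z_1)^2\,\mathrm d\nu=V(f)$.*

(b) *There is $K=K(t,\Gamma)<\infty$ such that $\int(f,Z_2)\,e^{4|Z_2|}\,\mathrm d\nu\le K(f,\pi_t)$ whenever $f\ge0$.*

(c) *The bootstrap filter can be constructed from the forest so that, for $0<\delta\le1$,*

$$\mathsf P\{\Pi_{1-\delta}\le N\pi_t^N\le\Pi_{1+\delta}\}\ge1-Ce^{-cN\delta^2}.$$

The proof is in Appendix A. Since $(f,Z_1)^2\le|Z_1|(f^2,Z_1)$, equation (2.1) and parts (a) and (b) give

$$((1+G_t)f^2,\pi_t)\le V(f)\le K(f^2,\pi_t). \tag{2.2}$$

**Definition 2.1.** A *subfamily of weight $\eta$* is a counting measure $\zeta\le Z_2$, depending measurably on the tree, such that $\int(f,\zeta)\,\mathrm d\nu\le\eta\,(f,\pi_t)$ for all $f\ge0$. Its centred sum is

$$W_\zeta(f)=\sum_{\text{trees}}(f,\zeta)-N\int(f,\zeta)\,\mathrm d\nu .$$

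By Proposition 2.1, the subfamilies $Z_1$, $Z_{1+\delta}-Z_{1-\delta}$ and $Z_b\mathbb 1\{|Z_2|>M\}$ have weights $1$, $C\delta$ and $Ke^{-4M}$, respectively. For $|\lambda|\,\|f\|_\infty\le1$, Campbell's formula reads

$$\log\mathsf E\,e^{\lambda W_\zeta(f)}=N\int\bigl(e^{\lambda(f,\zeta)}-1-\lambda(f,\zeta)\bigr)\mathrm d\nu . \tag{2.3}$$

## 3. Particle-kernel approximation of the filtering density

### 3.1. Kernel density estimators

For an integer $k\ge2$, let $\phi_k(x)=k^d\phi(kx)$ and

$$p_t^k(x)=\frac1N\sum_{i=1}^N\phi_k(x-x_t^{(i)}),\qquad \tilde p_t^k=\phi_k*p_t .$$

We fix a multi-index $\alpha$, of order $|\alpha|$, and estimate $D^\alpha p_t$ by $D^\alpha p_t^k$. The density itself corresponds to $\alpha=0$.

**A.2.** *The kernel $\phi$ is integrable, has integral 1, and has bounded continuous derivatives up to order $|\alpha|$. The function $\psi=D^\alpha\phi$ is integrable. For some $L<\infty$ and $0<\kappa\le1$, it satisfies $\|\psi\|_\infty\le L$ and $|\psi(z)-\psi(z')|\le L\|z-z'\|^\kappa$.*

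The function $\psi$ tends to 0 at infinity, being integrable and uniformly continuous. It is not identically zero, because the Fourier transform of $\phi$ does not vanish near the origin.

**Lemma 3.1.** *Let $\phi$ be a bounded continuous probability density with a finite second moment and a bounded mixed derivative $\partial_1\cdots\partial_d\phi$. Then A.2 holds with $\alpha=0$.*

The proof is in Appendix B.

**Remark 3.1.** In [3], the bound (1.1) is proved for positive bounded likelihoods and kernels as in Lemma 3.1, with both $p_t$ and $\partial_1\cdots\partial_dp_t$ Lipschitz. A Lipschitz density is bounded, so these hypotheses imply A.1 and A.2. We never use the mixed derivative of $p_t$.

### 3.2. The rescaled error

Write $n=N/k^d$ and $a_k=\sqrt{n\log k}$. For a function $\chi$ and $z\in\mathbb R^d$, put $\chi^z(y)=\chi(z-ky)$. Then

$$(|\chi|^z,\pi_t)\le k^{-d}\|p_t\|_\infty\|\chi\|_1,\qquad \int(|\chi|^z,\pi_t)\,\mathrm dz=\|\chi\|_1 . \tag{3.1}$$

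For integrable $\chi$ and $v$, the standard property of approximate identities is

$$k^d\int\chi^{kx}(y)\,v(y)\,\mathrm dy\longrightarrow v(x)\int\chi\quad\text{in }L^1(\mathrm dx),\text{ hence in measure.} \tag{3.2}$$

Let $H(z)=N[(\psi^z,\pi_t^N)-(\psi^z,\pi_t)]$. The stochastic error and its normalized version are

$$\Delta_k=\|D^\alpha p_t^k-D^\alpha\tilde p_t^k\|_\infty=\frac{k^{|\alpha|}}{n}\|H\|_\infty,\qquad \rho_k=\sqrt{\frac{N}{k^{d+2|\alpha|}\log k}}\;\Delta_k=\frac{\|H\|_\infty}{a_k}.$$

We call $\chi$ *admissible* if it is integrable and satisfies the two bounds of A.2 with $2L$ in place of $L$. With the cutoff $c_R(z)=\min\{1,(R-\|z\|)^+\}$, the functions $\psi$, $|\psi|$, $\psi c_R$ and $\psi-\psi c_R$ are all admissible.

### 3.3. The variance profile and the critical levels

Define

$$\sigma_k^2(x)=k^dV(\psi^{kx}),\qquad \sigma_*^2=\|\psi\|_2^2\,\operatorname*{ess\,sup}_x\,p_t(x)(1+G_t(x))>0.$$

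By (2.2) and (3.1),

$$\|\sigma_k\|_\infty\le C,\qquad \int\sigma_k^2(x)\,\mathrm dx\le C. \tag{3.3}$$

For $r>0$, let

$$I_k(r)=k^d\int k^{-r^2/(2\sigma_k^2(x))}\,\mathrm dx,$$

where the integrand is 0 if $\sigma_k(x)=0$. For $\gamma\ge0$, the *critical level* $r_k(\gamma)$ is the solution of $I_k(r)=k^{-\gamma}$. It is deterministic and does not depend on $N$.

**Lemma 3.2.** *Under A.1 and A.2, $r_k(\gamma)$ exists and is unique for large $k$. Moreover:*

(a) *$I_k(r+\epsilon)\le k^{-c\epsilon^2}I_k(r)$ for all $r,\epsilon>0$.*

(b) *$\limsup_k r_k(\gamma)\le\sqrt{2(d+\gamma)}\,\limsup_k\|\sigma_k\|_\infty$.*

(c) *If $\sigma>0$ and $\mathcal L\{\sigma_k\ge\sigma\}\ge k^{-o(1)}$, then $\liminf_k r_k(\gamma)\ge\sigma\sqrt{2(d+\gamma)}$. This applies to every $\sigma\in(0,\sigma_*)$.*

*Proof.* From $e^{-y}\le1/y$ and (3.3), we have $I_k(r)\le Ck^d/(r^2\log k)$. Thus $I_k$ is finite, continuous and strictly decreasing to 0. By (2.2) and (3.2), $\liminf_k\mathcal L\{\sigma_k\ge\sigma\}>0$ for $0<\sigma<\sigma_*$. Hence $I_k(0+)>1$ for large $k$, which gives existence and uniqueness.

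For $0<r'<r$, comparison of the integrands gives

$$I_k(r)\le k^{-(r^2-r'^2)/(2\|\sigma_k\|_\infty^2)}I_k(r').$$

This proves (a). It also proves (b), because $I_k(r')\le k^d$ for large $k$ and $r'$ can be fixed arbitrarily small. Part (c) follows from $I_k(r)\ge\mathcal L\{\sigma_k\ge\sigma\}\,k^{d-r^2/(2\sigma^2)}$. ∎

## 4. Convergence of the approximations

In asymptotic statements $N=N(k)$, and there is one run of the filter for each $k$. The joint law of these runs is arbitrary unless independence is stated.

### 4.1. A non-asymptotic uniform bound

Let $\omega_j(F)$ be the supremum of the oscillations of a function $F$ on the half-open dyadic cubes of side $2^{-j}$.

**Lemma 4.1.** *Assume A.1. Let $\zeta$ be a subfamily of weight $\eta$ and let $\chi$ be admissible. Put $F(z)=W_\zeta(\chi^z)$ and $v=n\sqrt\eta\,\|\chi\|_1$. For every $u\ge\log k$, with probability at least $1-e^{-u}$,*

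$$\|F\|_\infty\le C(\sqrt{vu}+u)\quad\text{and}\quad\omega_j(F)\le C2^{-j\kappa/4}(\sqrt{vu}+u)\ \text{ for all }j\ge0 .$$

*The constant does not depend on $\zeta$ or $\chi$.*

The proof is in Appendix C. In the rest of this section, $F$ denotes the particular field $F(z)=W_{Z_1}(\psi^z)$.

**Theorem 4.1.** *Assume A.1 and A.2. For all $N\ge1$, $k\ge2$ and $u\ge\log k$,*

$$\mathsf P\left\{\Delta_k>Ck^{|\alpha|}\left(\sqrt{\frac{k^du}{N}}+\frac{k^du}{N}\right)\right\}\le3e^{-u}.$$

*Proof.* We must show that $\|H\|_\infty\le C(\sqrt{nu}+u)$ with probability at least $1-3e^{-u}$. Put $\delta=C_0\sqrt{u/N}$. Since $u\ge\log2$, we can fix $C_0$ so that the exceptional probability in Proposition 2.1(c) is at most $e^{-u}$.

If $\delta>1$, then $\|H\|_\infty\le2LN\le2LC_0^2u$ and we are done.

If $\delta\le1$, let $\zeta=Z_{1+\delta}-Z_{1-\delta}$. On the event in Proposition 2.1(c), both $N\pi_t^N$ and $\Pi_1$ lie between $\Pi_{1-\delta}$ and $\Pi_{1+\delta}$. Hence, by (3.1),

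$$|H(z)-F(z)|\le(|\psi|^z,\Pi_{1+\delta}-\Pi_{1-\delta})\le W_\zeta(|\psi|^z)+Cn\delta .$$

Now $n\delta=C_0k^{-d/2}\sqrt{nu}$, and Lemma 4.1 applies with $\eta=C\delta$. Therefore, with probability at least $1-2e^{-u}$,

$$\|H-F\|_\infty\le C\bigl((\delta^{1/4}+k^{-d/2})\sqrt{nu}+u\bigr). \tag{4.1}$$

Applying Lemma 4.1 to $F$ completes the proof. ∎

### 4.2. The exact size of the error

The lower bounds rest on the following decoupling inequality, proved in Appendix D.

**Lemma 4.2.** *Let $\zeta$ be a subfamily with $|\zeta|\le M$, where $M\ge1$ is an integer. Let $\chi$ be continuous and vanish outside $(-R,R)^d$. For every open set $O\subset\mathbb R$,*

$$\mathsf P\{W_\zeta(\chi^z)\notin O\text{ for all }z\}\le\exp\left(-\frac1{M(2R)^d}\int\mathsf P\{W_\zeta(\chi^z)\in O\}\,\mathrm dz\right).$$

**Theorem 4.2.** *Assume A.1, A.2 and $N(k)/(k^d\log k)\to\infty$. For every $\gamma\ge0$ and $\epsilon>0$ there is $\vartheta>0$ such that, for all large $k$,*

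$$\mathsf P\{\rho_k>r_k(\gamma)+\epsilon\}\le k^{-\gamma-\vartheta}, \tag{4.2}$$

$$\mathsf P\{\rho_k\le r_k(\gamma)-\epsilon\}\le\exp(-k^{\vartheta-\gamma})+k^{-\gamma-2}. \tag{4.3}$$

*In particular:*

(a) *$\rho_k-r_k(0)\to0$ in probability.*

(b) *$\liminf_k(\rho_k-r_k(0))=0$ and $\limsup_k(\rho_k-r_k(1))\le0$ a.s.*

(c) *If the runs are independent, then $\liminf_k|\rho_k-r_k(\gamma)|=0$ a.s. for each $\gamma\in[0,1]$. The upper limit in (b) is then equal to 0.*

*Proof.* It suffices to prove (4.2) and (4.3) with $3\epsilon$ in place of $\epsilon$, for $\epsilon<\sigma_*/3$. By Lemma 3.2, for large $k$ the levels $r_k(\gamma)\pm\epsilon$ lie in a fixed compact interval $\mathcal J\subset(0,\infty)$.

Put $A=d+\gamma+3$ and $u=A\log k$. Then $\sqrt{nu}=\sqrt A\,a_k$, $u=o(a_k)$ and $u/N\to0$. So (4.1) gives, for large $k$,

$$\mathsf P\{\|H-F\|_\infty>\epsilon a_k\}\le2k^{-A}. \tag{4.4}$$

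*Step 1: tails at a single point.* For $f=\psi^{kx}$ we have $|(f,Z_1)|^3\le L|Z_1|^2(f^2,Z_1)$. Insert this and $|e^y-1-y-y^2/2|\le|y|^3e^{|y|}/6$ into (2.3). Proposition 2.1 and the bound $(f^2,\pi_t)\le V(f)$ yield

$$\left|\log\mathsf E\,e^{\lambda F(kx)}-\tfrac12\lambda^2n\sigma_k^2(x)\right|\le\tfrac16KL|\lambda|^3n\sigma_k^2(x),\qquad|\lambda|\le1/L. \tag{4.5}$$

Let $S_k=\{x:\sigma_k(x)\ge\sigma_0\}$, where the constant $\sigma_0>0$ is chosen below. By (3.3), $\mathcal L(S_k)\le C/\sigma_0^2$.

First let $x\notin S_k$, and take $\lambda=\sigma_0^{-1}\sqrt{\log k/n}$, which tends to 0. For large $k$, (4.5) and convexity give

$$\mathsf E\cosh(\lambda F(kx))-1\le k^{\sigma_k^2(x)/\sigma_0^2}-1\le k\,\sigma_k^2(x)/\sigma_0^2 .$$

Also, $\cosh(\lambda ra_k)-1\ge k^{r/\sigma_0}/4$ for $r\in\mathcal J$ and large $k$. By Markov's inequality and (3.3),

$$k^d\int_{S_k^{\mathsf c}}\mathsf P\{|F(kx)|>ra_k\}\,\mathrm dx\le C\sigma_0^{-2}k^{d+1-r/\sigma_0}.$$

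The contribution of $S_k^{\mathsf c}$ to $I_k(r)$ is at most $k^{-3r^2/(8\sigma_0^2)}I_k(r/2)\le k^{d-3r^2/(8\sigma_0^2)}$. Fix $\sigma_0$ so small that both bounds are below $k^{-A}$ for all $r\in\mathcal J$ and large $k$.

Next let $x_k\in S_k$ be any sequence, and put $Y_k=F(kx_k)/(\sigma_k(x_k)a_k)$. By (4.5),

$$\frac1{\log k}\log\mathsf E\,e^{\theta Y_k\log k}\to\frac{\theta^2}2\qquad\text{for every }\theta\in\mathbb R .$$

By the Gärtner–Ellis theorem [9, Theorem 2.3.6], this implies $\log\mathsf P\{|Y_k|>y\}/\log k\to-y^2/2$ for every $y>0$. The convergence is locally uniform in $y$, by monotonicity. Since the sequence $x_k$ was arbitrary,

$$\mathsf P\{|F(kx)|>ra_k\}=k^{-r^2/(2\sigma_k^2(x))+o(1)}$$

uniformly in $x\in S_k$ and $r\in\mathcal J$. Combining the two regions, we obtain, uniformly in $r\in\mathcal J$,

$$\int\mathsf P\{|F(z)|>ra_k\}\,\mathrm dz\le k^{o(1)}I_k(r)+k^{-A}, \tag{4.6}$$

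$$\int_{kS_k}\mathsf P\{|F(z)|>ra_k\}\,\mathrm dz\ge k^{-o(1)}\bigl(I_k(r)-k^{-A}\bigr). \tag{4.7}$$

*Step 2: the upper bound.* Take $r=r_k(\gamma)+\epsilon$. By Lemma 3.2(a), the right side of (4.6) is at most $k^{-\gamma-2\vartheta}$ for some $\vartheta\in(0,1)$ and all large $k$. By Lemma 4.1, we can fix $j$ so that $\mathsf P\{\omega_j(F)>\epsilon a_k\}\le k^{-A}$ for large $k$.

If $\omega_j(F)\le\epsilon a_k$ and $\|F\|_\infty>(r+\epsilon)a_k$, then $|F|>ra_k$ on a whole cube of volume $2^{-jd}$. Markov's inequality for $\mathcal L\{|F|>ra_k\}$, together with (4.4), gives

$$\mathsf P\{\rho_k>r+2\epsilon\}\le2^{jd}k^{-\gamma-2\vartheta}+3k^{-A}.$$

This proves (4.2).

*Step 3: the lower bound.* Take $r=r_k(\gamma)-\epsilon$. By Lemma 3.2(a), after decreasing $\vartheta$ if necessary, the right side of (4.7) is at least $k^{2\vartheta-\gamma}$ for large $k$.

Let $\zeta=Z_1\mathbb 1\{|Z_2|\le M\}$, $\chi=\psi c_R$ and $\hat F(z)=W_\zeta(\chi^z)$. Then

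$$F(z)-\hat F(z)=W_{Z_1-\zeta}(\psi^z)+W_\zeta((\psi-\chi)^z).$$

The subfamily $Z_1-\zeta$ has weight $Ke^{-4M}$, and $\|\psi-\chi\|_1\to0$ as $R\to\infty$. By Lemma 4.1, we can fix $M$ and $R$ so that, for large $k$,

$$\mathsf P\{\|F-\hat F\|_\infty>\epsilon a_k\}\le2k^{-A}. \tag{4.8}$$

Integrating over $kS_k$, we get

$$\int\mathsf P\{|\hat F(z)|>(r-\epsilon)a_k\}\,\mathrm dz\ge k^{2\vartheta-\gamma}-C\sigma_0^{-2}k^{d-A}\ge M(2R)^dk^{\vartheta-\gamma}$$

for large $k$. By Lemma 4.2, $\mathsf P\{\|\hat F\|_\infty\le(r-\epsilon)a_k\}\le\exp(-k^{\vartheta-\gamma})$. Together with (4.4) and (4.8), this gives

$$\mathsf P\{\rho_k\le r-3\epsilon\}\le\exp(-k^{\vartheta-\gamma})+4k^{-A}.$$

Here $r-3\epsilon=r_k(\gamma)-4\epsilon$. As $\epsilon$ is arbitrarily small, (4.3) follows.

*Step 4: consequences.* Taking $\gamma=0$ gives (a). The bound (4.3) with $\gamma=0$ and the bound (4.2) with $\gamma=1$ are summable in $k$. The Borel–Cantelli lemma then gives $\liminf_k(\rho_k-r_k(0))\ge0$ and the second claim of (b). Equality in the first claim follows from (a), by passing to an a.s. convergent subsequence. This also proves (c) for $\gamma=0$.

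For $0<\gamma\le1$, (4.2) and (4.3) give $\mathsf P\{|\rho_k-r_k(\gamma)|\le\epsilon\}\ge k^{-\gamma}$ for large $k$. The second Borel–Cantelli lemma proves (c). ∎

The critical levels have explicit limits under a condition on the last transition alone.

**A.3.** *As $h\downarrow0$, $\sup_{x,x'}\tau_t(\{y:\|y-x\|\le h\}\,|\,x')\to0$.*

This holds if $\tau_t$ has a bounded density. It also holds if $X_t$ is any measurable function of $X_{t-1}$ plus independent atomless noise, even when that noise is confined to a proper subspace.

**Corollary 4.1.** *Assume A.1–A.3 and $N(k)/(k^d\log k)\to\infty$. Then $\rho_k\to\sqrt{2d}\,\sigma_*$ in probability, and a.s.*

$$\liminf_k\rho_k=\sqrt{2d}\,\sigma_*,\qquad\limsup_k\rho_k\le\sqrt{2d+2}\,\sigma_* .$$

*For independent runs, the set of limit points of $\rho_k$ is a.s. the interval $[\sqrt{2d}\,\sigma_*,\sqrt{2d+2}\,\sigma_*]$.*

*Proof.* Since $\psi$ is bounded and vanishes at infinity, A.3 implies $\sup_z\|\tau_t(|\psi|^z)\|_\infty\to0$ as $k\to\infty$. For $s<t$, it follows from (3.1) that

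$$\bigl(G_s(Q_s\psi^z)^2,\pi_s\bigr)\le\Gamma^{t-s+1}\|\tau_t(|\psi|^z)\|_\infty\,(|\psi|^z,\pi_t)=o(k^{-d})$$

uniformly in $z$. The remaining terms of (2.1) add up to $((1+G_t)(\psi^z)^2,\pi_t)\le k^{-d}\sigma_*^2$. So $\limsup_k\|\sigma_k\|_\infty\le\sigma_*$, and Lemma 3.2 gives $r_k(\gamma)\to\sqrt{2(d+\gamma)}\,\sigma_*$. Now apply Theorem 4.2, using rational $\gamma$ in part (c). ∎

**Remark 4.1.** For independent samples from $p_t$, the corresponding limit in [12] is $\sqrt{2d}\,\|\phi\|_2\|p_t\|_\infty^{1/2}$. Under A.3, the whole first-order effect of the particle filter is therefore the factor $1+G_t(x)$ in the variance. By Lemma 3.2(c), $\sqrt{2d}\,\sigma_*$ remains a lower bound when A.3 fails.

### 4.3. The necessary number of particles

It remains to consider numbers of particles too small for Theorem 4.2.

**Theorem 4.3.** *Assume A.1 and A.2, with $\alpha=0$ and $\phi\ge0$. Suppose that $N(k)\le Bk^d\log k$ for all $k$ in an infinite set $\mathcal N$. Then there is a constant $c_B>0$ such that, a.s., $\Delta_k\ge c_B$ for all large $k\in\mathcal N$.*

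*Proof.* Let $n_0=\|\phi\|_\infty/(1+\|p_t\|_\infty)$. A single particle already gives $\|p_t^k\|_\infty\ge\|\phi\|_\infty/n$. Hence $\Delta_k\ge1$ when $n\le n_0$, and we may assume $n_0<n\le B\log k$.

Fix $R_0$ with $\phi c_{R_0}\not\equiv0$. Let $\chi=\phi c_R$ with $R\ge R_0$, and let $\zeta=Z_{1-\delta}\mathbb 1\{|Z_2|\le M\}$. For $f\ge0$, Proposition 2.1 gives

$$\int(f,\zeta)\,\mathrm d\nu\ge(1-\eta)(f,\pi_t),\qquad\eta=1-(1-\delta)^{t+1}+Ke^{-4M}.$$

We only consider $\delta$ and $M$ with $\eta\le1/2$. On the event in Proposition 2.1(c), positivity of $\phi$ and (3.1) imply

$$H(z)\ge W_\zeta(\chi^z)-n\|p_t\|_\infty(\eta+\|\phi-\chi\|_1). \tag{4.9}$$

Apply (3.2) to $(\phi c_{R_0})^2$. It gives $b>0$, independent of $R$, such that for large $k$ we have $k^d((\chi^z)^2,\pi_t)\ge b$ on a set of $z$ of measure at least $bk^d$. Fix such a $z$.

For $0<\theta\le1$, put $m=\lceil\theta n\rceil$ and $n'=n/m$, so that $n'\ge n_0/(1+n_0)$. Split the Poisson process into $m$ independent processes of intensity $(N/m)\nu$. Then $W_\zeta(\chi^z)$ is a sum of $m$ independent copies of a centred variable $W'$.

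We have $(\chi^z,\zeta)^2\ge((\chi^z)^2,\zeta)$, so the variance of $W'$ is at least $bn'/2$. By Proposition 2.1(b) and (3.1), its fourth cumulant is at most $Cn'$. Thus $Y=W'/(\operatorname{Var}W')^{1/2}$ satisfies $\mathsf EY^4\le C$. Hölder's inequality gives $\mathsf EY^+=\frac12\mathsf E|Y|\ge\frac12(\mathsf EY^4)^{-1/2}$. The Paley–Zygmund inequality for $Y^+$ then yields

$$\mathsf P\{W'>c_1\sqrt{n'}\}\ge c_1,$$

where $c_1\in(0,1)$ does not depend on $k$, $z$, $\theta$, $\delta$, $M$ or $R$.

Choose $\theta$ with $\theta B\log(1/c_1)\le1/2$. Since $m\sqrt{n'}\ge\sqrt\theta\,n$,

$$\mathsf P\{W_\zeta(\chi^z)>c_1\sqrt\theta\,n\}\ge c_1^m\ge c_1k^{-1/2}.$$

Finally, fix $\delta$, $M$ and $R$ so that the term subtracted in (4.9) is at most $c_1\sqrt\theta\,n/2$. Lemma 4.2 gives

$$\mathsf P\{\Delta_k\le c_1\sqrt\theta/2\}\le\exp\left(-\frac{bc_1k^{d-1/2}}{M(2R)^d}\right)+Ce^{-cn_0k^d\delta^2}.$$

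This is summable in $k$, and the Borel–Cantelli lemma completes the proof. ∎

We can now state the sharp form of (1.1). By Remark 3.1, it covers every model and kernel of [3, Theorem 4.2].

**Corollary 4.2.** *Assume A.1 and A.2 with $\alpha=0$. Let $p_t$ be Lipschitz, and let $\phi$ be a probability density with a finite first moment.*

(a) *$\|p_t^k-p_t\|_\infty\to0$ a.s. if and only if $N(k)/(k^d\log k)\to\infty$.*

(b) *Let $0\le\varepsilon<1$. There is an a.s. finite random variable $U$ such that*

$$\sup_{x\in\mathbb R^d}|p_t^k(x)-p_t(x)|\le\frac U{k^{1-\varepsilon}}\quad\text{for all }k$$

*if and only if $\liminf_kN(k)/(k^{d+2-2\varepsilon}\log k)>0$.*

*Proof.* We have $\|\tilde p_t^k-p_t\|_\infty\le C\int\|z\|\phi_k(z)\,\mathrm dz\le C/k$. So $\|p_t^k-p_t\|_\infty$ can be replaced by $\Delta_k$ in both statements. Sufficiency follows from Theorem 4.1 with $u=2\log k$ and the Borel–Cantelli lemma. Necessity in (a) is Theorem 4.3.

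For necessity in (b), suppose that the ratio tends to 0 along a subsequence. Along a further subsequence, $n/\log k$ is either bounded or tends to infinity. In the first case, $k^{1-\varepsilon}\Delta_k\to\infty$ a.s. along it, by Theorem 4.3. In the second, (4.3) applies along it, since $N(k)$ can be redefined for the other indices. By Lemma 3.2(c), a.s. $\rho_k\ge\sigma_*$ eventually along the subsequence, and

$$k^{1-\varepsilon}\Delta_k=\rho_k\sqrt{k^{d+2-2\varepsilon}\log k/N(k)}\to\infty .\qquad∎$$

### 4.4. Rates in terms of the number of particles

**Corollary 4.3.** *Assume A.1 and A.2. Suppose that $p_t$ has bounded continuous derivatives up to order $m\ge|\alpha|$, and that those of order $m$ are Hölder continuous with exponent $\beta-m\in(0,1]$. Suppose also that $\int\|z\|^{\beta-|\alpha|}|\phi(z)|\,\mathrm dz<\infty$ and that the moments of $\phi$ of orders $1,\dots,m-|\alpha|$ vanish. Take $k=\lceil(N/\log N)^{1/(2\beta+d)}\rceil$. Then, a.s., for all large $N$,*

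$$\|D^\alpha p_t^k-D^\alpha p_t\|_\infty\le C\left(\frac{\log N}N\right)^{(\beta-|\alpha|)/(2\beta+d)} .$$

*Proof.* Since $D^\alpha\tilde p_t^k=\phi_k*D^\alpha p_t$, Taylor's formula bounds the bias by $Ck^{|\alpha|-\beta}$. With $u=2\log N$ we have $k^du/N\le Ck^{-2\beta}$. Theorem 4.1 therefore gives $\Delta_k\le Ck^{|\alpha|-\beta}$ outside an event of probability $3N^{-2}$, which is summable. ∎

**Remark 4.2.** For Lipschitz densities the exponent is $1/(d+2)$. The condition in (1.1) gives exponents below $1/(4d+2)$, and Corollary 4.1 of [3] is stated with exponents below $1/(2d+2)$.

The rate in Corollary 4.3 is the minimax uniform rate for independent samples from a density of smoothness $\beta$ [18]. That problem is the special case in which the likelihoods are constant and every transition is a fresh draw from $p_t$. Hence no method that accesses the dynamics only through $O(N)$ simulations has a better worst-case rate.

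### 4.5. Two examples

The following examples show why the general levels $r_k(\gamma)$ are needed.

**Example 4.1 (static state).** Let $\tau_s(\cdot|x)=\delta_x$ for all $s$. Then (2.1) becomes $V(f)=\int f^2v\,\mathrm dx$, with

$$v=p_t\Bigl(1+\sum_{s=1}^tG_sG_{s+1}\cdots G_t\Bigr).$$

By (3.2), Lemma 3.2 and Theorem 4.2, the conclusions of Corollary 4.1 hold with $\|\psi\|_2^2\operatorname{ess\,sup}v$ in place of $\sigma_*^2$. Every resampling step contributes to the constant.

**Example 4.2 (a transition density is not enough).** Let $d=1$ and $t=2$. Take constant likelihoods and a compactly supported kernel. Let $p$ be a smooth bounded density that equals $\|p\|_\infty$ on $[0,1]$, and let $\tau_1(\cdot|x)$ have density $p$.

Partition $\mathbb R$ into the cells $(1/\log(j+1),1/\log j]$, $j\ge3$, and one remaining cell. Let $\tau_2(\cdot|x)$ be the law $p$ conditioned on the cell of $x$. Both transitions have densities, $p_2=p$, and

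$$V(f)=2(f^2,\pi_2)+(\tau_2(f)^2,\pi_2)\le3(f^2,\pi_2).$$

Let $x\in[1/(8\log k),1/(4\log k)]$ with $k$ large. Every cell that meets the support of $\psi^{kx}$ has length at most $k^{-3}$. So $\tau_2(\psi^{kx})-\psi^{kx}$ is bounded by $Lk^{-2\kappa}$ and supported on a set of length $O(1/k)$. It follows that $\sigma_k^2(x)\to3\|p\|_\infty\|\psi\|_2^2$ uniformly on this interval, whose length is $k^{-o(1)}$.

By Lemma 3.2 and Theorem 4.2, the conclusions of Corollary 4.1 hold with $\frac32\sigma_*^2$ in place of $\sigma_*^2$. Thus the uniformity in A.3 cannot be dropped.

## 5. Applications

In this section the hypotheses of Corollary 4.2 are in force.

### 5.1. Maximum a posteriori estimation

The estimator $p_t^k$ is a continuous density that vanishes at infinity, so it has a global maximizer $\hat x_k$.

**Corollary 5.1.** *If $N(k)\ge k^{d+2}\log k$, then a.s. $0\le\max_xp_t(x)-p_t(\hat x_k)=O(1/k)$.*

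*Proof.* The difference is at most $2\|p_t^k-p_t\|_\infty$. Apply Corollary 4.2(b) with $\varepsilon=0$. ∎

This adds a rate to the convergence results of [3, Section 5.1], without confining $\hat x_k$ to a compact set.

### 5.2. Confidence bands

The constant $\sigma_*$ can be estimated from the same run of the filter, by

$$\hat\sigma_k^2=\|\phi\|_2^2\operatorname*{ess\,sup}_x\,p_t^k(x)\left(1+\frac{g_t(x)}{(g_t,\xi_t^N)}\right).$$

This yields bands of the type studied by Deheuvels and Mason [4] for independent data.

**Corollary 5.2.** *Assume also A.3, $N/(k^d\log k)\to\infty$ and $N/(k^{d+2}\log k)\to0$. The probability that the band*

$$p_t^k(x)\pm b\,\hat\sigma_k\sqrt{2d\,k^d\log k/N}$$

*contains $p_t(x)$ for every $x\in\mathbb R^d$ tends to 1 if $b>1$, and to 0 if $0<b<1$.*

*Proof.* By Corollary 4.2(a) and the convergence of $(g_t,\xi_t^N)$ (Appendix A), $\hat\sigma_k\to\sigma_*$ in probability. The bias is $O(1/k)=o(\sqrt{k^d\log k/N})$. The claim now follows from Corollary 4.1. ∎

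## 6. Summary

We have determined the uniform stochastic error of particle-kernel estimators to first order, on the whole state space and for arbitrary transition kernels. For Lipschitz densities, this gives necessary and sufficient numbers of particles for consistency and for each rate $k^{-1+\varepsilon}$, including $\varepsilon=0$.

The results concern a fixed time and multinomial resampling. The limit in Corollary 4.1 involves only $p_t$ and $G_t$, but our non-asymptotic constants grow rapidly with $t$, and we claim no uniformity in time. When $N$ is of order $k^d\log k$, we have proved inconsistency but have not identified the limiting error.

## Appendix A: Proof of Proposition 2.1

For an individual of generation $s$ at $x$, let $Z_b^{(s)}$ count its descendants in generation $t$ along lines whose later marks are all at most $b$. In particular, $Z_b^{(t)}=\delta_x$. Given $\bar x$, the measure $Z_b^{(s-1)}$ is a sum of a Poisson number, with mean $bG_s(\bar x)$, of independent copies of $Z_b^{(s)}$ started at $\bar x$.

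**(a)** Backward induction gives $\mathsf E_x(f,Z_b^{(s)})=b^{t-s}Q_sf(x)$. Integrating over the position and the mark of the root proves the first identity.

For $q_s(x)=\mathsf E_x(f,Z_1^{(s)})^2$, the second moment of a compound Poisson sum gives

$$q_{s-1}=\tau_s\bigl(G_sq_s+(G_sQ_sf)^2\bigr).$$

Therefore $(q_{s-1},\pi_{s-1})=(q_s,\pi_s)+(G_s(Q_sf)^2,\pi_s)$. Since $q_t=f^2$, we get $(q_0,\pi_0)=V(f)$.

**(b)** Put $m_t=e^4$ and $m_{s-1}=\exp(2\Gamma(m_s-1))$. If $l$ is Poisson with mean $\mu$, then $\mathsf E\,m^l=e^{\mu(m-1)}$ and $\mathsf E\,lm^{l-1}=\mu e^{\mu(m-1)}$. The first identity gives $\mathsf E_xe^{4|Z_2^{(s)}|}\le m_s$. The second shows that $w_s(x)=\mathsf E_x[(f,Z_2^{(s)})e^{4|Z_2^{(s)}|}]$ satisfies

$$w_t=m_tf,\qquad w_{s-1}\le2m_{s-1}\tau_s(G_sw_s).$$

The integral in (b) equals $2(w_0,\pi_0)$, so we can take $K=2^{t+1}m_0\cdots m_t$.

**(c)** Let $\mathcal A_0$ consist of the $N$ roots with the smallest marks. Let $\mathcal A_s$ consist of the $N$ individuals with the smallest marks among all children of members of $\mathcal A_{s-1}$. Let $T_s$ be the largest mark in $\mathcal A_s$.

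The set $\mathcal A_{s-1}$ is determined by generations $0,\dots,s-1$, so the points $\bar x$ drawn by its members realize step 1 of the filter. Given these points, the marks of their children form a Poisson process of rate $N(G_s,\xi_s^N)$. The parents of its successive points are independent, with probabilities proportional to $G_s(\bar x)$. This realizes step 2.

It also follows that $T_0$ and each $(G_s,\xi_s^N)T_s$ are distributed as the mean of $N$ independent standard exponential variables. Each is within $\delta/3$ of 1, except with probability $Ce^{-cN\delta^2}$.

We next use a standard estimate: for $\|f\|_\infty\le1$ and $s\le t$, each of the errors $|(f,\xi_s^N)-(f,\xi_s)|$ and $|(f,\pi_s^N)-(f,\pi_s)|$ exceeds $y>0$ with probability at most $Ce^{-cNy^2}$. It is proved by induction on $s$. Hoeffding's inequality, applied conditionally, controls the initial draw and each sampling and resampling step. For the weighted measure $\bar\pi_s^N=G_s\xi_s^N/(G_s,\xi_s^N)$, one uses

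$$(f,\bar\pi_s^N)-(f,\pi_s)=(fG_s,\xi_s^N)-(fG_s,\xi_s)+(f,\bar\pi_s^N)\bigl(1-(G_s,\xi_s^N)\bigr).$$

Hence, except with probability $Ce^{-cN\delta^2}$, all the $(G_s,\xi_s^N)$ are also within $\delta/3$ of 1, and then $|T_s-1|\le\delta$ for $s=0,\dots,t$. On this event, every ancestral line with marks at most $1-\delta$ stays in the sets $\mathcal A_s$, by induction. Conversely, every line ending in $\mathcal A_t$ has marks at most $1+\delta$. This proves (c). ∎

## Appendix B: Proof of Lemma 3.1

By repeated use of the mean value theorem, the alternating sum of $\phi$ over the vertices of an axis-parallel box is at most $C$ times the volume of the box, in absolute value.

We first show that $\phi(x)\le C\|x\|^{-1/4}$. After reflecting coordinates, we may assume that all $x_i\ge0$. For $j\in\mathbb Z^d$, put

$$m_j=\int_{[1,2]^d}\phi(x_1+2^{j_1}y_1,\dots,x_d+2^{j_d}y_d)\,\mathrm dy,\qquad b_j=\sum_{e\in\{0,1\}^d}(-1)^{|e|}m_{j+e}.$$

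Let $S=\sum_ij_i$, $J=\max\{0,j_1,\dots,j_d\}$ and $\varrho=\max\{\|x\|,2^J\}$. The bound on alternating sums gives $|b_j|\le C2^S$.

Each $m_{j+e}$ is the average of $\phi$ over a box of volume at least $2^S$, whose points $w$ satisfy $1+\|w\|^2\ge\varrho^2$. The moment assumption therefore gives $|b_j|\le C2^{-S}\varrho^{-2}$. Combining the two bounds,

$$|b_j|\le C2^{-|S|/2}\varrho^{-1/2}\le C\|x\|^{-1/4}2^{-|S|/2-J/4}.$$

Since $\|j\|\le|S|+dJ$, it follows that $\sum_j|b_j|\le C\|x\|^{-1/4}$.

The sum of the $b_j$ over $j\in[-l,l')^d$ telescopes. As $l'\to\infty$ it tends to $m_{(-l,\dots,-l)}$, because the other terms are averages of an integrable function over boxes of diverging volume. Letting $l\to\infty$ gives $\phi(x)$, which proves the decay bound.

Now let $x$ be arbitrary and $0<h\le1$. Form a box with one edge from $x$ to $x+he_i$, where $e_i$ is a coordinate vector. Let the other edges have length $h^{-1/d}$ and point away from the origin. The box has volume $h^{1/d}$, and all vertices other than $x$ and $x+he_i$ have norm at least $h^{-1/d}$. Hence

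$$|\phi(x+he_i)-\phi(x)|\le Ch^{1/d}+Ch^{1/(4d)}.$$

As $\phi$ is bounded, A.2 holds with $\kappa=1/(4d)$. ∎

## Appendix C: Proof of Lemma 4.1

We may assume $v>0$. For $|\lambda|\,\|f\|_\infty\le1$, insert $e^y-1-y\le y^2e^{|y|}/2$ and $(f,\zeta)^2\le e^{|\zeta|}(f^2,\zeta)$ into (2.3). The Cauchy–Schwarz inequality and Proposition 2.1(b) give

$$\log\mathsf E\,e^{\lambda W_\zeta(f)}\le\frac{N\lambda^2}2\int(f^2,\zeta)e^{2|\zeta|}\,\mathrm d\nu\le\frac{N\lambda^2}2\sqrt{K\eta}\,(f^2,\pi_t). \tag{C.1}$$

Put $\Psi=\cosh-1$, $C_1=2L\sqrt K(1+\|p_t\|_\infty)$ and $\lambda_0=\min\{1/(2L),\sqrt{u/(C_1v)}\}$.

Suppose that $0<\ell\le1$, $\|h\|_\infty\le2L\ell$ and $\|h\|_1\le2\|\chi\|_1$. Apply (C.1) with $f=h^z$ and $\lambda=\pm\lambda_0\ell^{-1/2}$, and call its right side $a(z)$. By (3.1), $\sup_za(z)\le u$ and $\int a(z)\,\mathrm dz\le k^du$. Since $e^a-1\le ae^a$ and $k\le e^u$,

$$\mathsf E\int\Psi\bigl(\lambda_0\ell^{-1/2}W_\zeta(h^z)\bigr)\mathrm dz\le k^due^u\le e^{(d+2)u}. \tag{C.2}$$

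Define $\Xi_{-1}=\int\Psi(\lambda_0F(z))\,\mathrm dz$. For $j\ge0$, let $\Xi_j$ be the average over $\|w\|\le2^{-j}$ of

$$\int\Psi\bigl(\lambda_02^{j\kappa/2}(F(z+w)-F(z))\bigr)\mathrm dz .$$

Use (C.2) with $h=\chi$ and $\ell=1$, and then with $h=\chi(\cdot+w)-\chi$ and $\ell=2^{-j\kappa}$. Every $\Xi_j$ has mean at most $e^{(d+2)u}$. By Markov's inequality for $\sum_{j\ge-1}2^{-j-2}\Xi_j$, with probability at least $1-e^{-u}$,

$$\Xi_j\le2^{j+2}e^{(d+3)u}\quad\text{for all }j\ge-1 .$$

We work on this event. Write $F_{\mathcal C}$ for the average of $F$ over a cube $\mathcal C$. For a unit cube, Jensen's inequality gives $\Psi(\lambda_0F_{\mathcal C})\le\Xi_{-1}$. For dyadic cubes $\mathcal C'\subset\mathcal C$ of sides $2^{-j-1}$ and $2^{-j}$, it gives

$$\Psi\bigl(\lambda_02^{j\kappa/2}(F_{\mathcal C'}-F_{\mathcal C})\bigr)\le4^d2^{jd}\,\Xi_j .$$

Now $\Psi(y)\le b$ implies $|y|\le\log(2b+2)$, and $u\ge\log2$. So, in the two cases respectively,

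$$|F_{\mathcal C}|\le Cu/\lambda_0,\qquad|F_{\mathcal C'}-F_{\mathcal C}|\le C(j+1)2^{-j\kappa/2}u/\lambda_0 .$$

The field $F$ is continuous, so $F(z)$ is the limit of its averages over the dyadic cubes containing $z$. Summing the increments from level 0, or from level $j$, proves both claims, because $u/\lambda_0\le2Lu+\sqrt{C_1vu}$. ∎

## Appendix D: Proof of Lemma 4.2

We use the following case of Finner's inequality [10]. Let $U_1,\dots,U_l$ be nonnegative functions of finitely many independent random elements, each element being an argument of at most $M$ of the functions. Then

$$\mathsf E\prod_iU_i\le\prod_i(\mathsf EU_i^M)^{1/M}.$$

Let $\Lambda$ be a finite subset of a lattice $z_0+2R\mathbb Z^d$. The cells $\{y:\|z-ky\|<R\}$, $z\in\Lambda$, are disjoint. Classify the trees according to the set of cells to which $\zeta$ gives positive mass. This set has at most $M$ elements.

The restrictions of the Poisson process to the different classes are independent. For $z\in\Lambda$, the variable $W_\zeta(\chi^z)$ depends only on those classes whose set contains the cell of $z$. Each class thus enters at most $M$ of these variables. With $q(z)=\mathsf P\{W_\zeta(\chi^z)\in O\}$, Finner's inequality for indicators gives

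$$\mathsf P\{W_\zeta(\chi^z)\notin O\text{ for all }z\in\mathbb R^d\}\le\prod_{z\in\Lambda}(1-q(z))^{1/M}\le\exp\Bigl(-\frac1M\sum_{z\in\Lambda}q(z)\Bigr).$$

Let $\Lambda$ increase to the whole lattice, take logarithms, and average over $z_0\in[0,2R)^d$. The average of the lattice sum is $(2R)^{-d}\int q(z)\,\mathrm dz$, which proves the lemma. ∎
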